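\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\spt}{\operatorname{spt}}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title{Anonymous prices in hybrid matching-hedonic markets:\\ purity and uniqueness under adverse selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a hybrid matching-hedonic market in which sellers care who buys from them but cannot observe it, so that prices depend on goods alone. Utilities are quasilinear, buyers are indifferent to their partners, and goods range over a Euclidean space on which the surplus is coercive. We first show that equilibria exist for all compactly supported distributions of agents. Then, under twist, rank and convexity hypotheses, we determine which preferences guarantee uniqueness for every regular distribution of buyers and every added production cost. For identical sellers, a quasiconvexity condition of the type introduced by Engers is necessary as well as sufficient. For arbitrary distributions of sellers with real analytic preferences, and goods with at least two characteristics, uniqueness is guaranteed in exactly two cases: the model is strictly hedonic, or quasiconvexity holds and sellers' types do not interact with goods. Between these two ends, quasiconvexity and a compatibility condition from multi-marginal optimal transport still make every equilibrium pure, and give uniqueness when all variables are one dimensional.
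\end{abstract}

\section{Introduction}

This paper is about competitive markets with adverse selection in which buyers, sellers and goods may all have several characteristics. Our starting point is the hybrid model of Dupuy, Galichon and Zhao \cite{DGZ} and Pass \cite{Pass}, which contains both the matching model of Shapley and Shubik \cite{SS} and the hedonic model of Rosen \cite{Rosen}. A buyer $x$ and a seller $y$ who exchange a good $z$ generate a surplus $s(x,y,z)$. Pass showed that, when buyers have a density, a twist condition on $s$ makes the stable matching unique and \emph{pure}: each type of buyer obtains one good from one type of seller. This extended to the whole family what was known at its matching and hedonic ends \cite{CMN,Ekeland}.

Two of the motivating examples in \cite{Pass} are lending and insurance, where the seller's cost depends on who the buyer is. Stability then generally calls for personalized prices, and Pass points out that a market clearing price $p(z)$ cannot be expected. In these markets, however, much of the buyer's type is hidden, and $p(z)$ may be the only kind of price available. Chiappori, McCann and Pass \cite{CMP} similarly note that their link between optimal transport and competition under asymmetric information is specific to private values. We ask what remains of existence, purity and uniqueness when prices must be anonymous.

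In our model, buyers have preferences $u(x,z)$, sellers have preferences $v(x,y,z)$, goods range over $\R^{n_z}$, and $s=u+v$ tends to $-\infty$ for extreme goods. In equilibrium, buyers choose their favourite goods, each seller's payoff is her average return from the buyers she attracts, and no seller has an offer which is more profitable whoever accepts it. When $v$ does not depend on $x$, this is stability. In general equilibria need not maximize total surplus, and the linear programming arguments of \cite{Pass} do not apply. Nevertheless, they exist for all compactly supported distributions of agents (Theorem \ref{thm:exist}).

Our main result, Theorem \ref{thm:main}, identifies the preferences which guarantee uniqueness. We ask for uniqueness for every regular distribution of buyers (a density bounded above and below on a connected open set), every distribution of sellers, and every production cost $k(z)$ subtracted from $v$. Assume that goods have at least two characteristics, that $v$ is real analytic, and that standard twist, rank and convexity hypotheses hold. Then uniqueness is guaranteed if and only if either
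\[
v=v(y,z),\qquad\text{or}\qquad v=\Phi(x,y)+w(x,z)\ \text{ and $v$ is $u$-quasiconvex}.
\]
Here $u$-quasiconvexity means that a buyer's value to the seller is a quasiconvex function of his marginal willingness to pay, $D_zu$. The first case is the hedonic model. In the second, partners are assigned as in the classical matching model, and goods play no part in the assignment. Uniqueness therefore survives at the two ends of the hybrid family and nowhere in between.

Three further results complete the picture; none needs analyticity. With identical sellers, which is the usual setting for competitive screening, $u$-quasiconvexity is necessary and sufficient for uniqueness in the same sense, under the same hypotheses on $u$ (Theorem \ref{thm:one}). With heterogeneous sellers and regular buyers, $u$-quasiconvexity, twist and rank hypotheses, and a compatibility condition make every equilibrium pure (Theorem \ref{thm:pure}). Thus purity no longer implies uniqueness, as it does in optimal transport. Finally, these conditions do give uniqueness when all variables are one dimensional (Theorem \ref{thm:1d}).

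The necessity statements require most of the work. When quasiconvexity fails, we prove multiplicity indirectly. Our existence proof produces an equilibrium satisfying an extra moment identity. If equilibria were always unique, this identity would survive a large class of reweightings of the buyers, and a rescaling argument shows that this forces quasiconvexity. When sellers interact with both buyers and goods, we instead construct a market in which the demand for a seller rises with the payoff she requires.

The theory of competitive screening goes back to Rothschild and Stiglitz \cite{RS} and Riley \cite{Riley}. Our equilibrium conditions follow Gale \cite{Gale} and Azevedo and Gottlieb \cite{AG}; the latter prove existence with multidimensional buyers and identical sellers. Separating allocations with multidimensional types were constructed by Quinzii and Rochet \cite{QR} and Engers \cite{Engers}. Our quasiconvexity condition is a version of Engers' condition, and Cho and Sobel \cite{CS} and Ramey \cite{Ramey} proved uniqueness in signalling games with ordered types under conditions of this kind. The sufficiency half of Theorem \ref{thm:one} adapts their ideas to types whose ranking may change with the good. Guerrieri and Shimer \cite{GS} found multiple equilibria in a particular asset market with multidimensional private information. Matching with hidden one dimensional types is studied in \cite{Hopkins,HMS,MPS}, and Figalli, Kim and McCann \cite{FKM} characterize when the monopolist's screening problem is convex. We are not aware of an earlier version of either of our necessity results.

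Section \ref{sec:model} sets up the model and establishes existence. Section \ref{sec:qc} introduces quasiconvexity and a comparison principle. Section \ref{sec:main} contains the results on purity and uniqueness, and is followed by examples and a short conclusion. Brief arguments appear where the results are stated, and the longer ones are collected in an appendix.

\section{The model and basic properties}\label{sec:model}

The spaces of buyer and seller types are connected open sets $X\subseteq\R^{n_x}$ and $Y\subseteq\R^{n_y}$, and the space of goods is $Z=\R^{n_z}$. If $x$ buys $z$ from $y$ at the price $p$, he obtains $u(x,z)-p$ and she obtains $v(x,y,z)+p$. We assume throughout that $u$ and $v$ are $C^2$ and that $s=u+v$ is \emph{coercive}: $s\to-\infty$ as $|z|\to\infty$, uniformly for $(x,y)$ in compact sets. This plays the role of the usual assumption that optimal goods are interior.

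Agents are distributed according to probability measures $\mu$ and $\nu$, with compact supports $X_\mu\subset X$ and $Y_\nu\subset Y$. As in \cite{Pass}, everyone trades. We call $\mu$ \emph{regular} if, for some connected open set $\Omega$ with compact closure in $X$, it has a density which vanishes off $\Omega$ and is bounded above and away from zero on $\Omega$.

A \emph{matching} is a compactly supported probability measure $\gamma$ on $X\times Y\times Z$ whose first two marginals are $\mu$ and $\nu$. It is \emph{pure} if it is concentrated on a graph over $X$. We write $\gamma_{XY}$ for its projection onto $X\times Y$. Given payoffs $U\in C(X_\mu)$ and $V\in C(Y_\nu)$, set
\[
\pi(x,y,z)=s(x,y,z)-U(x)-V(y).
\]
The matching is \emph{stable} if, for some payoffs, $\pi\le0$ everywhere and $\pi=0$ on $\spt\gamma$.

\subsection{Equilibrium with anonymous prices}

A buyer whose payoff is $U(x)$ would pay at most $u(x,z)-U(x)$ for the good $z$. The price of $z$ is the highest such bid,
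\[
p(z)=\max_{x\in X_\mu}\,[u(x,z)-U(x)],
\]
and we denote the set of maximizers, or \emph{highest bidders}, by $\B(z)$. If $x\in\B(z)$, then $z$ maximizes $u(x,\cdot)-p$, and $\pi=v+p-V$ is the seller's return in excess of her payoff.

\begin{definition}\textbf{(Equilibrium)}
A matching $\gamma$ and payoffs $U,V$ form an \emph{equilibrium} if:
\begin{enumerate}
\item[(E1)] $x\in\B(z)$ for all $(x,y,z)\in\spt\gamma$;
\item[(E2)] $\int\pi(x,y,z)\,\psi(y,z)\,d\gamma=0$ for all continuous (equivalently, bounded Borel) $\psi$;
\item[(E3)] for each $(y,z)\in Y_\nu\times Z$ there is an $x\in\B(z)$ with $\pi(x,y,z)\le0$.
\end{enumerate}
\end{definition}

Condition (E1) says that buyers optimize, and (E2) that a seller $y$ who offers $z$ earns $V(y)$ on average. By compactness, (E3) fails exactly when some seller can offer some good $z$ at a price below $p(z)$ and earn more than $V(y)$ from \emph{every} buyer willing to accept. For identical sellers, these are the conditions which Azevedo and Gottlieb \cite{AG} show their equilibria satisfy, at goods with a positive price.

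If $v=v(y,z)$, then $\pi\le v+p-V$, with equality exactly on $\B(z)$. Condition (E3) then says that $\pi\le0$ everywhere, and equilibria coincide with stable matchings.

In any equilibrium, if $K\subset Z$ is compact and contains the traded goods, then (E1) gives
\begin{equation}\label{eq:U}
U(x)=\max_{z\in K}\,[u(x,z)-p(z)]
\end{equation}
on $X_\mu$. This formula extends $U$ to a locally semiconvex function on $X$. At its points of differentiability,
\begin{equation}\label{eq:env}
DU(x)=D_xu(x,z)\qquad\text{whenever } z\in K \text{ and } x\in\B(z).
\end{equation}

\begin{lemma}\label{lem:det}
If $\mu$ is regular, an equilibrium matching determines its payoffs, up to replacing $(U,V)$ by $(U+a,V-a)$ for a constant $a$.
\end{lemma}
\begin{proof}
By \eqref{eq:env}, $\gamma$ determines the gradient of the locally Lipschitz function $U$ almost everywhere on the connected set $\Omega$. By (E2), $V(y)=\E_\gamma[s-U\mid y]$.
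\end{proof}

\subsection{Existence}

\begin{theorem}\label{thm:exist}
For all compactly supported $\mu$ and $\nu$, there is an equilibrium which satisfies in addition
\begin{equation}\label{eq:cov}
\int\pi(x,y,z)\,D_zu(x,z)\,d\gamma=0.
\end{equation}
This remains true if $v$ is only locally Lipschitz.
\end{theorem}

The proof, in the appendix, adds logit noise to the choice of goods and lets the noise vanish. Identity \eqref{eq:cov} says that, on average, a buyer's profitability is uncorrelated with his marginal willingness to pay. A covariance of this kind appears as the sorting incentive of Veiga and Weyl \cite{VW}. It is not part of the definition of equilibrium, and we will exploit this to detect multiplicity.

\section{Cross-subsidies and a comparison principle}\label{sec:qc}

Condition (E2) lets a seller recover her losses on some buyers from others. The following version of Engers' condition \cite{Engers} prevents this.

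\begin{definition}\textbf{($u$-quasiconvexity)}
We say $v$ is \emph{$u$-quasiconvex at $y$} if, for all $z\in Z$, $m\ge1$ and $x_0,\dots,x_m\in X$,
\[
D_zu(x_0,z)\in\operatorname{conv}\{D_zu(x_i,z):1\le i\le m\}\ \Longrightarrow\ v(x_0,y,z)\le\max_{1\le i\le m}v(x_i,y,z).
\]
We say $v$ is \emph{$u$-quasiconvex} if this holds at every $y\in Y$.
\end{definition}

\begin{proposition}\label{prop:skim}
Suppose $v$ is continuous and $u$-quasiconvex at each $y\in Y_\nu$. In any equilibrium, $\pi(x,y,z)\le0$ for \emph{all} $y\in Y_\nu$, $z\in Z$ and $x\in\B(z)$, and $\pi=0$ on $\spt\gamma$.
\end{proposition}
\begin{proof}
Fix $y$ and $z$. The set $F=\{x\in\B(z):\pi(x,y,z)\le0\}$ is compact, and is nonempty by (E3). Suppose $x_0\in\B(z)\setminus F$. Then $v(x_0,y,z)>\max_Fv(\cdot,y,z)$, so $D_zu(x_0,z)$ lies outside the convex hull of $D_zu(F,z)$. Hence there is a vector $e$ with
\[
e\cdot D_zu(x_0,z)>\max_{x\in F}\ e\cdot D_zu(x,z).
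\]
For $t>0$, (E3) provides $x_t\in\B(z+te)$ with $\pi(x_t,y,z+te)\le0$. Along a sequence $t\to0$, these converge to some $x_*\in F$. By the definition of $p$,
\[
u(x_t,z+te)-u(x_t,z)\ge p(z+te)-p(z)\ge u(x_0,z+te)-u(x_0,z).
\]
Dividing by $t$ gives $e\cdot D_zu(x_*,z)\ge e\cdot D_zu(x_0,z)$ in the limit, a contradiction. The last assertion now follows from (E1) and (E2).
\end{proof}

Under these hypotheses, then, $U$ solves the equation
\begin{equation}\label{eq:scr}
U(x)=\max\{\bar s(x,z): z\in Z,\ x\in\B(z)\}\qquad\text{for all }x\in X_\mu,
\end{equation}
where $\bar s(x,z)=\max_{y\in Y_\nu}[s(x,y,z)-V(y)]$. The unknown $U$ also enters on the right, through $\B$.

\begin{lemma}\label{lem:comp}
If $U,U'\in C(X_\mu)$ solve \eqref{eq:scr} for functions $\bar s$ and $\bar s'$ respectively, then $\max(U'-U)\le\sup(\bar s'-\bar s)$.
\end{lemma}
\begin{proof}
Let $x$ maximize $U'-U$, and let $z$ attain the maximum in the equation for $U'(x)$. As $x$ maximizes both $u(\cdot,z)-U'$ and $U'-U$, it maximizes their sum. It is therefore a highest bidder for $z$ under $U$ as well, and $U'(x)-U(x)\le\bar s'(x,z)-\bar s(x,z)$.
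\end{proof}

\begin{corollary}\label{cor:free}
Suppose $\nu=\delta_y$ and $v$ is $u$-quasiconvex at $y$, and normalize $V(y)=0$. Then the equilibrium payoff $U$ and price $p$ are unique, and depend on $\mu$ only through its support.
\end{corollary}

\section{Conditions for purity and uniqueness}\label{sec:main}

We will draw on three hypotheses, all of a familiar type in optimal transport. Here $D^2_{xz}u$ is the $n_x\times n_z$ matrix of mixed partial derivatives, and $D^2_{zx}u$ is its transpose.
\begin{enumerate}
\item[(A1)] $D^2_{xz}u$ has rank $n_z$ everywhere, and $z\mapsto D_xu(x,z)$ is injective for each $x$.
\item[(A2)] The set $D_zu(X,z)$ is convex for each $z$.
\item[(A3)] The map $y\mapsto(D_xv,D_zv)(x,y,z)$ is injective for each $(x,z)$.
\end{enumerate}
By a \emph{cost} we mean a polynomial $k$ on $Z$ which is bounded below. In the \emph{market with cost $k$}, the function $v$ is replaced by $v-k(z)$. This preserves coercivity and $u$-quasiconvexity, as well as (A1)--(A3). It also preserves the twist on splitting sets condition of \cite{KP}, so that condition gives uniqueness of the \emph{stable} matching for all costs at once, as noted in \cite{Pass}. We seek the corresponding guarantee for equilibria.

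\subsection{Purity}

\begin{definition}\textbf{(Compatibility)}
For $(x,z)\in X\times Z$ and $y\neq y'$, write
\[
\Delta_x=D_xv(x,y,z)-D_xv(x,y',z),\qquad \Delta_z=D_zv(x,y,z)-D_zv(x,y',z).
\]
We call $u$ and $v$ \emph{compatible} if, in every such case, $\Delta_x\ne0$ and there is a $\theta\in\R^{n_x}$ with $D^2_{zx}u(x,z)\,\theta=\Delta_z$ and $\theta\cdot\Delta_x\ge0$.
\end{definition}

In one dimension this follows from $u_{xz}v_{xy}v_{yz}>0$, which is the compatibility condition for tripartite matching in \cite{Pass}, with $u_{xz}$ in place of $s_{xz}$.

\begin{theorem}\label{thm:pure}
Assume that (A1) holds, that $v$ is $u$-quasiconvex, and that $u$ and $v$ are compatible. If $\mu$ is absolutely continuous, then every equilibrium matching is pure.
\end{theorem}

The good bought by $x$ is determined by \eqref{eq:env}. To determine the seller, we apply the envelope theorem along the buyers' choices of goods, which brings in the Hessian of $U$. The details are in the appendix.

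\subsection{Identical sellers}

\begin{theorem}\label{thm:one}
Assume (A1) and (A2), and let $\nu=\delta_y$. The following are equivalent.
\begin{enumerate}
\item The equilibrium matching is unique for every regular $\mu$ and every cost $k$.
\item $v$ is $u$-quasiconvex at $y$.
\end{enumerate}
If they fail, uniqueness fails for some regular $\mu$ and some convex quadratic $k$.
\end{theorem}

That 2 implies 1 is immediate: Corollary \ref{cor:free} determines $U$, and then \eqref{eq:env} and (A1) determine the good bought by almost every buyer. The converse is proved in the appendix.

\subsection{Heterogeneous sellers}

When sellers differ, the payoff $V$ must adjust to clear the market, and quasiconvexity is no longer enough.

\begin{proposition}\label{prop:three}
Assume that $n_z\ge2$, that (A1) holds and that $v$ is $u$-quasiconvex. Suppose that $D_xv\ne0$ and $D^2_{zy}v\neq0$ at one and the same point. Then there are a cost $k$, a regular $\mu$ and sellers $y_0\ne y_1$ for which the market with $\nu=\frac12(\delta_{y_0}+\delta_{y_1})$ has at least three equilibrium matchings.
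\end{proposition}

The mechanism is as follows. A desirable buyer $H$ chooses between two goods, one from each seller. Each is priced so as to deter a less desirable buyer, and the buyer to be deterred is a customer of the \emph{other} seller. When $y_1$ requires a higher payoff, her own customer is worse off and harder to deter. So it is the good supplied by $y_0$ that becomes more expensive, and $H$ moves to $y_1$. The appendix shows that two dimensions always leave room for this configuration.

We can now prove our main result.

\begin{theorem}\label{thm:main}
Assume that $n_z\geq2$, that (A1)--(A3) hold and that $v$ is real analytic. The equilibrium matching is unique for every regular $\mu$, every $\nu$ and every cost $k$ if and only if one of the following holds.
\begin{enumerate}
\item \textbf{(Hedonic case)} $v=v(y,z)$.
\item \textbf{(Matching case)} $v=\Phi(x,y)+w(x,z)$, and $v$ is $u$-quasiconvex.
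\end{enumerate}
In both cases the equilibrium matching is pure. In the second, $\gamma_{XY}$ is the stable matching for the surplus $\Phi$.
\end{theorem}

\begin{proof}
Suppose uniqueness always holds. Theorem \ref{thm:one} shows that $v$ is $u$-quasiconvex, and Proposition \ref{prop:three} then gives $|D_xv|^2\,|D^2_{zy}v|^2\equiv0$. By analyticity, one of the two factors vanishes identically. As $X$ and $Y$ are connected, we are in case 1 or case 2.

For the converse, both cases are preserved by subtracting a cost, so we may take $k=0$. In case 1 the argument is the classical one. Two equilibria are both stable, so $\int\pi\,d\gamma'$ and $\int\pi'\,d\gamma$ are nonpositive. Their sum is zero, so $\gamma'$, like $\gamma$, is concentrated on $\{\pi=0\}$. On this set, for almost every $x$, the equation $D_xu=DU$ determines $z$ by (A1), and $D_zs=0$ then determines $y$ by (A3).

In case 2, let $\phi(x)=\max_{y\in Y_\nu}[\Phi(x,y)-V(y)]$. By Proposition \ref{prop:skim}, this maximum is attained at $y$ whenever $(x,y,z)\in\spt\gamma$. Thus $\gamma_{XY}$ is stable for $\Phi$, with payoffs $\phi$ and $V$. By (A3), $y\mapsto D_x\Phi$ is injective, so $\gamma_{XY}$ is unique and pure \cite{CMN}. Since $D\phi=D_x\Phi$ holds $\gamma_{XY}$ almost everywhere and $\mu$ is regular, $\phi$ is unique on $X_\mu$ up to a constant. The same is then true of $\bar s=\phi+u+w$ and, by Lemma \ref{lem:comp}, of $U$. Finally, \eqref{eq:env} and (A1) determine the goods.
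\end{proof}

Analyticity was used only to pass from a pointwise alternative to a global one. The restriction on the dimension is essential, as the next result shows; its proof is in the appendix.

\begin{theorem}\label{thm:1d}
Suppose $n_x=n_y=n_z=1$, $v$ is $u$-quasiconvex, and $u_{xz}v_{xy}v_{yz}>0$ everywhere. Then the equilibrium matching is unique and pure for every regular $\mu$, every $\nu$ and every cost $k$.
\end{theorem}

\begin{remark}
Condition (E3) allows a seller who considers a new offer to expect the worst of the highest bidders. The multiplicity in Proposition \ref{prop:three} does not rest on this pessimism: by Proposition \ref{prop:skim}, in each of the three equilibria no highest bidder for any good yields an excess return. We do not claim that the multiplicity in Theorem \ref{thm:one} survives stronger refinements of (E3).
\end{remark}

\section{Examples}

We begin with the bilinear surpluses considered in \cite{Pass}, and then turn to two insurance markets.

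\begin{example}\textbf{(Bilinear utilities)}
Let $X,Y\subseteq\R^n$ be convex and
\[
u=x^TBz,\qquad v=x^TAy+y^TCz+z^TDz,
\]
with $B$ invertible and $D+D^T<0$. Then (A1) and (A2) hold, and $v$ is $u$-quasiconvex because it is affine in $x$. If $A$ is invertible, setting $\zeta=B^{-1}A(y-y')$ gives $\theta\cdot\Delta_x=\zeta^TC^TA^{-1}B\zeta$. So for absolutely continuous $\mu$, all equilibria are pure when
\[
C^TA^{-1}B+B^T(A^T)^{-1}C\ge0 .
\]
When this inequality is strict, the stable matching is unique for every cost \cite{KP,Pass}. With anonymous prices and $n\ge2$, on the other hand, Proposition \ref{prop:three} applies as soon as $A\ne0$ and $C\neq0$. For instance, take $B=C=I$ and $A=\ep I$. For every $\ep>0$, some choice of $k$, $\mu$ and $\nu$ produces three pure equilibria.
\end{example}

\begin{example}\textbf{(Insurance against several losses)}
A buyer suffers the loss $\ell^i$ with probability $x^i>0$, for $i=1,\dots,n$, and no loss with probability $x^0=1-\sum_{i\ge1}x^i>0$. A policy $z\in\R^n$ pays $z^i$ after the loss $\ell^i$. Set $\ell^0=z^0=0$. With constant absolute risk aversion $a>0$ and identical risk neutral insurers,
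\[
u(x,z)=-\frac1a\log\sum_{i=0}^nx^ie^{a(\ell^i-z^i)},\qquad v=-\sum_{i=1}^nx^iz^i .
\]
The surplus is coercive, since $u\le\min_iz^i+C$ for $x$ in a compact set. The map $x\mapsto D_zu$ is a projective diffeomorphism of the open simplex, so it preserves convex hulls. Also, $D_xu$ determines the sum inside the logarithm (through $x\cdot D_xu$), and hence $z$. Thus (A1) and (A2) hold and $v$ is $u$-quasiconvex.

This Rothschild--Stiglitz market therefore has a unique equilibrium price schedule with $V=0$, for any compact set of risk types, and every buyer pays his own actuarially fair premium. The risks need not be ordered in any way. Now let insurers differ in their cost of bearing claims, say $v=-\sum_ix^iz^i-y|z|^2$ with $y>0$. If $n\ge2$, Proposition \ref{prop:three} gives multiple equilibria for some cost and some populations.
\end{example}

\begin{example}\textbf{(More hidden characteristics than instruments)}
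Taking $m=1$ in the definition shows that $u$-quasiconvexity forces $v$ to depend on $x$ only through $D_zu$. This is very restrictive when $n_x>n_z$. Consider the mean-variance insurance model, in which $x=(\ell,\rho)\in(0,\infty)^2$ records an expected loss and a risk premium, and $z\in\R$ is the fraction insured:
\[
u=\ell z-\rho(1-z)^2,\qquad v=-\ell z .
\]
Here (A1) and (A2) hold, but for $z\ne0,1$ buyers with the same $D_zu$ have different costs. By Theorem \ref{thm:one}, there are multiple equilibria for some regular $\mu$ and some quadratic cost, even though sellers are identical.
\end{example}

\section{Conclusion}

With personalized prices, a twist condition gives purity and uniqueness throughout the hybrid matching-hedonic family. With anonymous prices, equilibria still exist, and quasiconvexity and compatibility preserve purity. Uniqueness is much more fragile: under the hypotheses of Theorem \ref{thm:main}, preferences guarantee it only in the hedonic case and in the quasiconvex matching case. A uniqueness result between these two must therefore restrict the populations or the production cost.

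We have not treated buyers who care directly about the seller's type, or sets of goods with a boundary, where the argument for Proposition \ref{prop:skim} breaks down. Both are natural next steps.

\begin{appendices}
\section{Proofs}

\subsection{Proof of existence: Theorem \ref{thm:exist}}

We use only that $v$ is locally Lipschitz. Throughout, $x\in X_\mu$ and $y\in Y_\nu$. Let $K_1\subset Z$ be a cube of volume one, let $C_1=\max|u|+\max|v|$, the maxima being taken over $z\in K_1$, and let $s_*$ be the maximum of $s$ over all $z$. Choose $R$ so large that $K=\{|z|\le R+1\}$ contains $K_1$ and
\begin{equation}\label{eq:R}
s<-2C_1-s_*\qquad\text{for }|z|\ge R .
\end{equation}

\emph{Step 1: a market with noise.} Fix $\ep\in(0,1)$. Given $U\in C(X_\mu)$, define, for $z\in K$,
\[
p_\ep(z)=\ep\log\int e^{(u-U)/\ep}d\mu,\qquad d\mu^\ep_z=e^{(u-U-p_\ep)/\ep}d\mu,\qquad v_\ep(y,z)=\int v\,d\mu^\ep_z .
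\]
We look for $U$ and $V$ such that the measure
\[
d\gamma_\ep=e^{(u+v_\ep-U-V)/\ep}\,d\mu\,d\nu\,dz\qquad\text{on }X_\mu\times Y_\nu\times K
\]
is a matching. Set
\[
\hat U(x)=\ep\log\iint e^{(u+v_\ep-V)/\ep}d\nu\,dz,\qquad \hat V(y)=\ep\log\iint e^{(u+v_\ep-U)/\ep}d\mu\,dz .
\]
These inherit the moduli of continuity of $u$ in $x$ and of $v$ in $y$, whatever $U$, $V$ and $\ep$ may be. The map $(U,V)\mapsto(\hat U-\int\hat U\,d\mu,\ \hat V-\int\hat V\,d\nu)$ is therefore continuous with relatively compact range, and Schauder's theorem gives a fixed point. There $\hat U=U+a$ and $\hat V=V+b$ for constants $a,b$, and the marginals of $\gamma_\ep$ are $e^{a/\ep}\mu$ and $e^{b/\ep}\nu$. Hence $a=b$. Replacing $U$ by $U+a$ leaves $v_\ep$ unchanged and makes $\gamma_\ep$ a matching. Call the resulting functions $U_\ep,V_\ep$. They are equicontinuous, $\int V_\ep\,d\nu=0$, and the conditional law of $x$ given $(y,z)$ under $\gamma_\ep$ is $\mu_z^\ep$.

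\emph{Step 2: bounds.} We now have $U_\ep=\hat U_\ep$ and $V_\ep=\hat V_\ep$. Restricting the integrals to $K_1$ and applying Jensen's inequality gives $U_\ep\ge-C_1$ and $V_\ep\ge-C_1-\int U_\ep\,d\mu$. The entropy of $\gamma_\ep$ relative to $d\mu\,d\nu\,dz$ is at least $-\log|K|$, and $\int v_\ep\,d\gamma_\ep=\int v\,d\gamma_\ep$. Therefore $\int U_\ep\,d\mu\le s_*+\ep\log|K|$.

Along a sequence $\ep\to0$, then, $U_\ep\to U$ and $V_\ep\to V$ uniformly, and $\gamma_\ep$ converges weakly to a matching $\gamma$. Moreover $U+V\ge-2C_1-s_*$, so $\pi<0$ for $|z|\ge R$ by \eqref{eq:R}.

\emph{Step 3: the limit is an equilibrium.} Let $g_\ep=p_\ep+v_\ep-V_\ep$ and $h_\ep=u-U_\ep-p_\ep$, so that
\begin{equation}\label{eq:split}
s-U_\ep-V_\ep=(v-v_\ep)+g_\ep+h_\ep .
\end{equation}
The $(y,z)$ marginal of $\gamma_\ep$ is $e^{g_\ep/\ep}d\nu\,dz$. The functions $g_\ep$ are equicontinuous in $y$. They are Lipschitz in $z$, and differentiating the density of $\mu_z^\ep$ gives, for each $y$ and almost every $z$,
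\begin{equation}\label{eq:Dg}
\ep D_zg_\ep=\int(v-v_\ep)\,D_zu\,d\mu_z^\ep+O(\ep).
\end{equation}
In particular $|D_zg_\ep|\le C/\ep$. If $g_\ep\ge2\eta>0$ somewhere, then $g_\ep\ge\eta$ on a set of $d\nu\,dz$ measure at least $c(\eta)\ep^{n_z}$. For small $\ep$ this contradicts the total mass being one. So $\limsup_\ep\max g_\ep\le0$. As $|t|e^{t/\ep}\le\ep$ for $t\le0$, it follows that $\int|g_\ep|\,d\gamma_\ep\to0$.

Similarly, $h_\ep$ is equicontinuous in $x$ and $\int e^{h_\ep/\ep}d\mu=1$. Hence $\max_xh_\ep\to0$ and $\int|h_\ep|\,d\mu_z^\ep\to0$, uniformly in $z$. The first limit shows that $p_\ep\to p$ uniformly on $K$. The second then gives (E1), and shows that each weak limit of $\mu_z^\ep$ is concentrated on $\B(z)$.

Integrating \eqref{eq:split} against $\psi(y,z)\,d\gamma_\ep$ gives (E2) in the limit. Integrating it against $\mu_z^\ep$ gives (E3) for $z\in K$. Outside $K$, (E3) holds because $\pi<0$.

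\emph{Step 4: the identity.} By (E2) and Step 2, $\gamma$ is concentrated on $\{|z|\le R\}$. Let $\chi$ be smooth, equal to one on this ball, and supported in the interior of $K$. Integrating by parts,
\[
\iint\chi\,\ep D_zg_\ep\,e^{g_\ep/\ep}d\nu\,dz=-\ep^2\iint D\chi\,e^{g_\ep/\ep}d\nu\,dz\longrightarrow0 .
\]
By \eqref{eq:Dg}, $\int\chi\,(v-v_\ep)D_zu\,d\gamma_\ep\to0$. Together with \eqref{eq:split} and Step 3, this is \eqref{eq:cov}. \qed

\subsection{Proof that compatibility implies purity: Theorem \ref{thm:pure}}

Extend $U$ to $X$ by \eqref{eq:U}. By Alexandrov's theorem \cite[Theorem 14.25]{Villani}, almost every $x$ is a point of differentiability at which, for a symmetric matrix $D^2U(x)$, all subgradients of $U$ at $x'$ equal $DU(x)+D^2U(x)(x'-x)+o(|x'-x|)$. Fix such an $x$ which is also a Lebesgue density point of $X_\mu$; these points carry all of the mass of $\mu$. By \eqref{eq:env} and (A1), only one good $z$ occurs with $x$ in $\spt\gamma$. As $U-u(\cdot,z)$ is minimal at $x$, the matrix $P=D^2U(x)-D^2_{xx}u(x,z)$ is positive semidefinite.

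For each $x'\in X_\mu$ choose a good $z'$ which occurs with $x'$ in $\spt\gamma$. By compactness, $z'\to z$ as $x'\to x$. Since $D_xu(x',z')$ is a subgradient of $U$ at $x'$,
\[
D^2_{xz}u(x,z)\,(z'-z)=P(x'-x)+o(|x'-x|+|z'-z|).
\]
The matrix on the left is injective, so $z'-z=J(x'-x)+o(|x'-x|)$ for some matrix $J$. As $x$ is a density point, $D^2_{xz}u\,J=P$.

Let $(x,y,z)\in\spt\gamma$. By Proposition \ref{prop:skim}, $x'\mapsto\pi(x',y,z')$ is nonpositive on $X_\mu$ and vanishes at the density point $x$. Its derivative there is therefore zero, which by \eqref{eq:env} reads
\[
D_xv(x,y,z)+J^TD_zs(x,y,z)=0 .
\]
If this holds for two sellers $y\neq y'$, subtraction gives $0=\Delta_x+J^T\Delta_z=\Delta_x+P\theta$. Then $0\le\theta\cdot\Delta_x=-\theta\cdot P\theta$, so $P\theta=0$ and $\Delta_x=0$, contrary to compatibility. \qed

\subsection{Proof that quasiconvexity is necessary: Theorem \ref{thm:one}}

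Assume that the equilibrium matching is unique for all regular $\mu$ and all convex quadratic costs, but that the implication defining $u$-quasiconvexity at $y$ fails for some good. After a translation, this good is $z=0$. We normalize $V(y)=0$.

\emph{Step 1: uniqueness limits cross-subsidies.} We claim that every equilibrium of such a market satisfies
\begin{equation}\label{eq:cond}
\int\pi\,\psi\big(D_zu(x,z)\big)\,d\gamma=0\qquad\text{for all continuous }\psi .
\end{equation}
By uniqueness, Lemma \ref{lem:det} and Theorem \ref{thm:exist}, every such equilibrium satisfies \eqref{eq:cov}. Let $h$ be a bounded Borel function with $\E_\gamma[\pi h\mid z]=0$. For small $t$, the normalization of $(1+th)\gamma$ has the same support as $\gamma$, has a regular first marginal, and satisfies (E2). It is thus an equilibrium for that marginal, with the same payoffs, and it too satisfies \eqref{eq:cov}. Hence
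\begin{equation}\label{eq:h}
\int\pi\,h\,D_zu\,d\gamma=0 .
\end{equation}
Write $\xi=D_zu(x,z)$ and $\tilde\pi(z,\xi)=\E_\gamma[\pi\mid z,\xi]$. Let
\[
m(z)=\E_\gamma[\tilde\pi^2\xi\mid z]\,/\,\E_\gamma[\tilde\pi^2\mid z],
\]
with $m=0$ where the denominator vanishes. For each component $j$, the bounded function $h=\tilde\pi\,(\xi_j-m_j)$ satisfies $\E_\gamma[\pi h\mid z]=0$, and the $j$th component of \eqref{eq:h} becomes $\int\tilde\pi^2(\xi_j-m_j)^2d\gamma=0$. So $\xi=m(z)$ almost everywhere on $\{\tilde\pi\ne0\}$. Therefore
\[
\int\tilde\pi^2\,d\gamma=\int\tilde\pi(z,\xi)\,\tilde\pi(z,m(z))\,d\gamma=\int\pi\,\tilde\pi(z,m(z))\,d\gamma=0
\]
by (E2). Thus $\tilde\pi=0$, which implies \eqref{eq:cond}.

\emph{Step 2: the choice of $\mu$.} Set $q=D_zu(\cdot,0)$ and $f=v(\cdot,y,0)$. By (A1) and (A2), $q$ is a $C^1$ submersion onto an open convex set. This convexity shows, by induction on $m$, that quasiconvexity already fails with $m=2$. So there are points $x_0,x_1,x_2$ with $q(x_0)\in[q(x_1),q(x_2)]$, and numbers $c<c'$, such that
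\[
\max\{f(x_1),f(x_2)\}<c<c'<f(x_0).
\]
As $q$ is an open map, we may move $x_1$ and $x_2$ slightly so that the three collinear images are distinct. After rotating $Z$, their line is parallel to the first coordinate axis. Write $\xi=(\xi_1,\xi')$ accordingly.

Choose small balls $D_i$ about the $x_i$, with disjoint images under $q$, such that the inequalities for $f$ hold on their closures. Choose a connected open set $\Omega$, with compact closure in $X$, which contains these balls and is such that $q(\Omega)$ contains an open cylinder $Q$ about the segment $[q(x_1),q(x_2)]$. Let $\mu$ have density proportional to $1_{D_0\cup D_1\cup D_2}+\delta1_\Omega$, and let $\bar f(\xi)=\E_\mu[f\mid q=\xi]$.

By the coarea formula, $q_\#\mu$ is equivalent to Lebesgue measure on $q(\Omega)$. Moreover $q_\#(1_\Omega dx)$ has a bounded density, while the density of $q_\#(1_{D_i}dx)$ is bounded below near $q(x_i)$. We can therefore fix $\delta>0$ so small that, almost everywhere,
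\begin{equation}\label{eq:bump}
\bar f>c'\ \text{ near }q(x_0),\qquad \bar f<c\ \text{ near }q(x_1)\text{ and }q(x_2).
\end{equation}

\emph{Step 3: an eikonal equation.} Let $\kappa$ be a positive definite quadratic form. We claim that there are a convex function $\phi$ and a constant $a\le-\min_{X_\mu}f$ with
\begin{equation}\label{eq:eik}
\kappa(D\phi)=\bar f+a\qquad\text{almost everywhere in }Q .
\end{equation}
Let $\gamma_\lambda,U_\lambda,p_\lambda$ be the equilibrium for the cost $k(z)=\kappa(z/\lambda)$, where $\lambda\to0$. Condition (E3) at $z=0$ gives $p_\lambda(0)\le-\min_{X_\mu}f$, so $U_\lambda\ge u(\cdot,0)-p_\lambda(0)$ is bounded below. Thus $\pi\le C-\kappa(z/\lambda)$, and (E2) shows that $\zeta=z/\lambda$ stays in a fixed closed ball $K$ on $\spt\gamma_\lambda$. The prices $p_\lambda$ are uniformly Lipschitz near $0$, so on $\spt\gamma_\lambda$,
\begin{equation}\label{eq:pil}
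\pi=f(x)+p_\lambda(0)-\kappa(\zeta)+O(\lambda).
\end{equation}
By (E2) again, $p_\lambda(0)$ is bounded. The convex functions
\[
\phi_\lambda(\xi)=\max_{\zeta\in K}\Big[\xi\cdot\zeta-\frac{p_\lambda(\lambda\zeta)-p_\lambda(0)}{\lambda}\Big]
\]
are uniformly Lipschitz and bounded at the origin. Since $u(x,\lambda\zeta)=u(x,0)+\lambda q(x)\cdot\zeta+O(\lambda^2)$, (E1) implies that on $\spt\gamma_\lambda$,
\[
\phi_\lambda(\xi)\ge\phi_\lambda(q(x))+\zeta\cdot(\xi-q(x))-O(\lambda)\qquad\text{for all }\xi .
\]
Pass to a subsequence along which $p_\lambda(0)\to a$, $\phi_\lambda\to\phi$ locally uniformly, and the law of $(x,\zeta)$ converges weakly. Under the limit law, $\zeta\in\partial\phi(q(x))$, and so $\zeta=D\phi(q(x))$ almost surely. By \eqref{eq:cond} and \eqref{eq:pil},
\[
\int\big[f+a-\kappa(D\phi\circ q)\big]\,\psi\circ q\,d\mu=0
\]
for all continuous $\psi$. This proves \eqref{eq:eik}.

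\emph{Step 4: conclusion.} Apply Step 3 with $\kappa(\zeta)=\zeta_1^2+\eta^2|\zeta'|^2$. We obtain convex functions $\phi_\eta$ and bounded constants $a_\eta$ with
\[
(\partial_1\phi_\eta)^2+|\eta D_{\xi'}\phi_\eta|^2=\bar f+a_\eta\le C\qquad\text{almost everywhere in }Q .
\]
Along a sequence $\eta\to0$, we have $a_\eta\to a_0$, and after adding constants the functions $\eta\phi_\eta$ converge uniformly on $Q$ to a convex function $\phi_0$ which does not depend on $\xi_1$. By convexity, their gradients converge almost everywhere. Hence, for almost every $\xi'$ and then almost every $\xi_1$,
\[
(\partial_1\phi_\eta)^2\longrightarrow\bar f(\xi_1,\xi')+a_0-|D\phi_0(\xi')|^2 .
\]
Since $\partial_1\phi_\eta$ is monotone in $\xi_1$, its square at a point between two others is at most the larger of its values at those two. The same is therefore true of $\bar f$, off a null set, on almost every line in $Q$ parallel to the first axis. This contradicts \eqref{eq:bump}. \qed

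\subsection{Proof of multiplicity with two sellers: Proposition \ref{prop:three}}

We first construct a market with four goods. Given prices on a finite set $G\subset Z$, a buyer's \emph{favourites} are the goods in $G$ which maximize his utility net of price. Throughout, $j\in\{0,1\}$, and for sellers $y_0,y_1$ we write $e(x,z)=v(x,y_1,z)-v(x,y_0,z)$.

\begin{lemma}\label{lem:geo}
Under the hypotheses of Proposition \ref{prop:three}, there are sellers $y_0,y_1$, a number $d_*$, four goods $G=\{a_0,b_0,a_1,b_1\}$ with prices $p^*$, buyers $L_0,L_1,H$, and arcs $S_j\subset X$ from $L_j$ to $H$, each consisting of a nondegenerate closed segment $T_j$ followed by a closed segment $R_j$, with the following properties.
\begin{enumerate}
\item[(a)] The favourites of $L_j$ are exactly $a_j$ and $b_j$. Those of $H$ are exactly $b_0$ and $b_1$.
\item[(b)] Every buyer in $T_j$ weakly prefers $a_j$ to $b_j$. No buyer in $S_j$ has $a_{1-j}$ as a favourite, and none except $H$ has $b_{1-j}$ as a favourite.
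\item[(c)] For each $g\in G$, both $v(\cdot,y_0,g)$ and $v(\cdot,y_1,g)$ increase strictly along each arc.
\item[(d)] With $S=S_0\cup S_1$, we have $e>d_*$ on $S\times\{a_1,b_0\}$ and $e<d_*$ on $S\times\{a_0,b_1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(\bar x,\bar y,\bar z)$ be the point in the hypothesis. There, set $N=D_xv\ne0$ and $M=D^2_{zx}u$, and choose $\omega$ with $E=D^2_{zy}v\,\omega\ne0$. As $M$ is onto and $n_z\ge2$, there is an $\alpha_0$ with $N\cdot\alpha_0<0$ such that $M\alpha_0$ and $E$ are linearly independent. For small $\eta\in(0,1)$ there is then an $\alpha_1$ with $N\cdot\alpha_1<0$ and $M\alpha_1=(1+\eta)M\alpha_0-\eta E$. The linear forms $\beta_j(\zeta)=M\alpha_j\cdot\zeta$ are independent, and
\[
E\cdot\zeta=\beta_0(\zeta)+(\beta_0(\zeta)-\beta_1(\zeta))/\eta .
\]
Choose vectors $\hat a_0,\hat b_0,\hat a_1,\hat b_1\in\R^{n_z}$ at which $(\beta_0,\beta_1)$ takes the respective values
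\[
(\eta,0),\qquad(0,-4),\qquad(5,5+\eta),\qquad(-1,0).
\]
Then $E\cdot\zeta>3$ at $\hat a_1$ and $\hat b_0$, and $E\cdot\zeta<3$ at $\hat a_0$ and $\hat b_1$. Consider the net utility
\[
W(\xi,\zeta)=M\xi\cdot\zeta-\max\{0,\beta_0(\zeta),\beta_1(\zeta)\}.
\]
Among the four vectors, the favourites of $\xi=\alpha_j$ are exactly $\hat a_j,\hat b_j$, and those of $\xi=0$ are exactly $\hat b_0,\hat b_1$.

These facts persist when $\hat a_j$ is moved slightly. As $M^T$ is injective and $n_z\ge2$, we may thus assume that $M^T(\hat a_j-\hat b_j)$ is not a multiple of $N$. Choose $\sigma_j$ with $N\cdot\sigma_j>0$ and $M\sigma_j\cdot(\hat a_j-\hat b_j)>0$, and consider the oriented segments $\hat T_j=[\alpha_j,\alpha_j+\sigma_j]$ and $\hat R_j=[\alpha_j+\sigma_j,0]$. If $\sigma_j$ is short enough, then:
\begin{itemize}
\item $N\cdot\xi$ has positive derivative along $\hat T_j$ and along $\hat R_j$;
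\item $W(\cdot,\hat a_j)-W(\cdot,\hat b_j)$ vanishes at $\alpha_j$ and has positive derivative along $\hat T_j$;
\item $W(\cdot,\hat b_j)-W(\cdot,\hat a_{1-j})$ is positive on $\hat T_j\cup\hat R_j$, being affine and positive at $\alpha_j$ and at $0$;
\item $W(\cdot,\hat b_j)-W(\cdot,\hat b_{1-j})$ is positive on $\hat T_j$, has negative derivative along $\hat R_j$, and vanishes at $0$.
\end{itemize}

Now let $y_0=\bar y$ and $y_1=\bar y+t\omega$. Fix $t>0$ so small that the first property above also holds with $D_xv(\bar x,y_1,\bar z)$ in place of $N$, and the four inequalities for $E$ also hold for $t^{-1}D_ze(\bar x,\bar z)$. Transfer the buyers $\alpha_j$ and $0$ and the segments to $X$ by $\xi\mapsto\bar x+r^2\xi$, and the four goods to $Z$ by $\zeta\mapsto\bar z+r\zeta$. Set $d_*=e(\bar x,\bar z)+3rt$. Then (c) and (d) hold for small $r>0$.

Define $p^*$, up to a constant, by making $H$ indifferent between $b_0$ and $b_1$, and $L_j$ indifferent between $a_j$ and $b_j$. For each of these three pairs of goods, the difference in net utility, divided by $r^3$, converges in $C^1$ as a function of $\xi$ to the corresponding difference of $W$. Indeed, the two differences vanish at the same point, and the gradients converge because $u$ is $C^2$. The same convergence follows for the other pairs by addition. As the three indifferences are exact and all the other inequalities are strict, (a) and (b) hold for small $r$.
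\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:three}]
We take $V(y_0)=0$ and $V(y_1)=d$, and study the demand for $y_1$ as a function of $d$. Write
\[
v_d(x,z)=\max\{v(x,y_0,z),\ v(x,y_1,z)-d\}.
\]
The maximum is attained only by $y_1$ when $e>d$, and only by $y_0$ when $e<d$.

\emph{Step 1: candidate prices.} Set
\[
k(a_j)=v_{d_*}(L_j,a_j)+p^*(a_j),\qquad k(b_j)=v_{d_*}(L_j,b_j)+p^*(b_j)+\delta ,
\]
where $\delta>0$ is smaller than the increase of $v_{d_*}(\cdot,b_j)$ along $T_j$, for both $j$. For $d=d_*+\tau$, let $p^\tau=p^*$ on $\{a_0,b_0\}$ and $p^\tau=p^*+\tau$ on $\{a_1,b_1\}$. Let $C^\tau(g)$ be the set of buyers in $S$ having $g$ as a favourite at these prices, and let $m^\tau(x,g)=v_d(x,g)+p^\tau(g)-k(g)$. For small $|\tau|$, (d) holds with $d$ in place of $d_*$, and we have:
\begin{enumerate}
\item[(i)] the favourites of $L_j$ are $a_j$ and $b_j$, and $m^\tau(L_j,\cdot)\le0$ at both;
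\item[(ii)] $m^\tau(\cdot,a_j)\ge0$ on $C^\tau(a_j)$, and $m^\tau(\cdot,b_j)\ge0$ on $C^\tau(b_j)\setminus C^\tau(a_j)$;
\item[(iii)] the only favourite of $H$ is $b_0$ if $\tau>0$, and $b_1$ if $\tau<0$.
\end{enumerate}
Indeed, (d) shows that $m^\tau(\cdot,a_j)$ does not depend on $\tau$ on $S$, so (i) and (iii) follow from (a). By (b) and compactness, $C^\tau(a_j)\subseteq S_j$, where $m^\tau(\cdot,a_j)\ge0$ by (c). By (b) again, $C^\tau(b_j)\setminus C^\tau(a_j)$ lies in $C^\tau(b_j)\cap(R_j\cup S_{1-j})$. For $\tau=0$ this last set is contained in $R_j$, where $m^0(\cdot,b_j)>0$, and the strict inequality persists for small $|\tau|$ by compactness. This proves (ii). Fix $\tau_0>0$ so that these statements hold for $\tau=\pm\tau_0$.

\emph{Step 2: the full market.} Extend $k$ from $G$ to a polynomial which is bounded below, and for large integers $\ell$ put
\[
k_\ell(z)=k(z)+\ell\prod_{g\in G}|z-g|^2 .
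\]
Let $\Omega_\ell$ be the open $1/\ell$ neighbourhood of $S$, which is connected. The function $v_d-k_\ell$ is locally Lipschitz and $u$-quasiconvex. Apply Theorem \ref{thm:exist} and Proposition \ref{prop:skim} to a single seller with these preferences and to the uniform measure on $\Omega_\ell$. We obtain a solution $U_{\ell,d}$ of \eqref{eq:scr} on $\overline{\Omega_\ell}$, with $\bar s=u+v_d-k_\ell$.

Let $d=d_*+\tau$ with $\tau=\pm\tau_0$, and let $p_\ell$ be the corresponding price. We claim that $p_\ell\to p^\tau$ on $G$. By \eqref{eq:scr}, $v_d+p_\ell\le k_\ell$ whenever $x\in\B(z)$, and each buyer has a good at which equality holds; we say that he \emph{trades} such a good. Using this inequality at a point of $G$, we see that $U_{\ell,d}$ is bounded below uniformly in $\ell$. It is bounded above by \eqref{eq:scr}. Hence $k_\ell$ is bounded on traded goods, and these approach $G$ as $\ell\to\infty$. Also, the $p_\ell$ are locally uniformly bounded and Lipschitz. If $p$ is a subsequential limit, then, since $k_\ell\ge k$ with equality on $G$:
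\begin{enumerate}
\item[($\alpha$)] each $x\in S$ has a favourite $g$ at the prices $p$ with $v_d(x,g)+p(g)\ge k(g)$;
\item[($\beta$)] each $g\in G$ is a favourite at the prices $p$ of some $x\in S$ with $v_d(x,g)+p(g)\le k(g)$.
\end{enumerate}
Let $\Delta=p-p^\tau$ on $G$, so that $v_d+p-k=m^\tau+\Delta$.

Suppose $\min\Delta<0$, the minimum being attained at $a_j$ or $b_j$. By (i), every favourite $g$ of $L_j$ at the prices $p$ then lies in $\{a_j,b_j\}$ and minimizes $\Delta$. So $m^\tau(L_j,g)+\Delta(g)<0$, contrary to ($\alpha$).

Suppose $\max\Delta>0$. Choose a maximizer $g$, from $\{a_0,a_1\}$ if possible, and let $x$ be given by ($\beta$). Then $g$ is a favourite of $x$ at the prices $p^\tau$ too, and all of his favourites at those prices maximize $\Delta$. In particular, if $g=b_j$, then $x\notin C^\tau(a_j)$. By (ii), $m^\tau(x,g)+\Delta(g)>0$, contrary to ($\beta$). This proves the claim.

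By the claim, (iii) and (d), we can fix $\ell$ so large that the following holds for every buyer within $1/\ell$ of $H$. When $d=d_*+\tau_0$, all the goods he trades are close to $b_0$ and have $e>d$. When $d=d_*-\tau_0$, they are close to $b_1$ and have $e<d$. We take $k_\ell$ as our cost, and let $\mu$ be any regular measure on $\Omega_\ell$ which gives these buyers mass greater than $\frac12$.

\emph{Step 3: clearing the market.} For $d\in\R$, let $\Sigma_d$ be the set of $(x,y,z)\in\overline{\Omega_\ell}\times\{y_0,y_1\}\times Z$ with $x\in\B(z)$ and $\pi=0$, for the payoffs $U_{\ell,d}$ and $V=(0,d)$. It projects onto $\overline{\Omega_\ell}$. If we shift the payoffs so that $\min V=0$, then $U$ is bounded below independently of $d$, as in Step 2. By coercivity, the sets $\Sigma_d$ therefore all lie in one compact set. By Lemma \ref{lem:comp}, $U_{\ell,d}$ is continuous in $d$, so $d\mapsto\Sigma_d$ has a closed graph.

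Let $\mathcal D(d)$ be the set of values of $\gamma(\{y=y_1\})$, as $\gamma$ ranges over the probability measures on $\Sigma_d$ with first marginal $\mu$. This is a nonempty interval, and $\mathcal D$ has a closed graph. Since $e$ is bounded on compact sets, $\mathcal D(d)=\{1\}$ for $d$ very negative and $\mathcal D(d)=\{0\}$ for $d$ very large. By Step 2,
\[
\mathcal D(d_*-\tau_0)\subset[0,\tfrac12),\qquad\mathcal D(d_*+\tau_0)\subset(\tfrac12,1].
\]
By connectedness, each of the three open intervals into which $d_*\pm\tau_0$ divide $\R$ contains a $d$ with $\frac12\in\mathcal D(d)$. Each such $d$ yields an equilibrium for $\nu=\frac12(\delta_{y_0}+\delta_{y_1})$. The three matchings are distinct by Lemma \ref{lem:det}.
\end{proof}

\subsection{Proof of uniqueness in one dimension: Theorem \ref{thm:1d}}

We may take $k=0$ and, reversing $y$ and $z$ if necessary, assume that $u_{xz}$, $v_{xy}$ and $v_{yz}$ are all positive. If $x<\tilde x$, $x\in\B(z)$ and $\tilde x\in\B(\tilde z)$, then $z\le\tilde z$. By Proposition \ref{prop:skim}, $y$ maximizes $v(x,\cdot,z)-V$ whenever $(x,y,z)\in\spt\gamma$, so $y$ is also nondecreasing in $x$ there. Thus $\gamma_{XY}$ is the monotone coupling of $\mu$ and $\nu$ in every equilibrium. Let $\Sigma$ be its support.

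Take two equilibria $(\gamma,U,V)$ and $(\gamma',U',V')$, with $\B$ referring to the first, and set $\Delta(x,y)=(U'-U)(x)+(V'-V)(y)$. We claim that if $(x,y)$ maximizes $\Delta$ over $\Sigma$ and $(x,y,z')\in\spt\gamma'$, then $x\in\B(z')$.

Suppose not, and take $\tilde x\in\B(z')$. We treat the case $\tilde x>x$, the other being symmetric. As $X_\mu$ is an interval, there are points $(x_i,y_i,z_i)\in\spt\gamma$ with $x<x_i<\tilde x$, $x_i\to x$ and $z_i\to z$. Then $y_i\ge y$, $z\le z'$ and $x\in\B(z)$, so in fact $z<z'$. The optimality of the buyers' and sellers' choices gives
\begin{align*}
(U'-U)(x_i)-(U'-U)(x)&\ge\int_x^{x_i}[u_x(t,z')-u_x(t,z_i)]\,dt,\\
(V'-V)(y_i)-(V'-V)(y)&\ge\int_y^{y_i}[v_y(x,t,z')-v_y(x_i,t,z_i)]\,dt .
\end{align*}
For large $i$ both integrands are positive, so $\Delta(x_i,y_i)>\Delta(x,y)$. This contradiction proves the claim.

At such a maximizer, Proposition \ref{prop:skim} now gives $\Delta(x,y)=\pi(x,y,z')\le0$. Exchanging the two equilibria, we conclude that $\Delta=0$ on $\Sigma$. The claim therefore applies at every point of $\spt\gamma'$. By \eqref{eq:env}, almost every buyer obtains a single good, the same in both equilibria. As the monotone coupling is pure, $\gamma=\gamma'$ is pure. \qed
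\end{appendices}

\end{document}
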